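# On the Dependence of Sum-of-Squares Bounds for Forms on the Choice of the Sphere

Claude

*Autonomous unpublished manuscript*

De Klerk, Laurent and Parrilo proved that the Pólya-type and the Putinar-type hierarchies coincide for the minimization of a form of even degree on the Euclidean sphere. We replace the sphere by the level set $\{g=1\}$ of a positive definite form $g$ that is not a proper power. In three or more variables, the two hierarchies coincide only if $g$ is quadratic. In four or more variables, every other level set certifies a form that no positive definite multiplier turns into a sum of squares, and we determine when one level set certifies all the forms that another does. We also show that the hierarchies always agree up to a constant factor in the order and an exponentially small error.

## 1 Introduction

### 1.1 Representations of nonnegative forms on a level set

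Let $g$ be a positive definite form of degree $2m$ in $n\ge2$ variables, and let $q$ be a form of degree $2me$. We study lower bounds for

$$q_{\min}:=\min\ q(x)\quad\text{s.t.}\quad x\in S_g:=\{x\in\mathbb R^n\mid g(x)=1\}.\tag{1}$$

For $g=\sum_i x_i^{2m}$, this is optimization on the $\ell_{2m}$-sphere. If $g(x)=G(x_1^2,\dots,x_n^2)$ and $q$ is even, it is the minimization of a form on the curved simplex $\{y\ge0\mid G(y)=1\}$.

Replacing $g$ by a root does not change $S_g$. We therefore assume that $g$ is *primitive*, that is, not a power of a form of lower degree.

Two semidefinite bounds of order $k\ge me$ are available. The first uses multipliers, in the manner of Pólya, Reznick [12] and Parrilo [11]. The second is the bound of Lasserre [9], based on Schmüdgen–Putinar representations:

$$P_k(q):=\sup\{\lambda\mid (q-\lambda g^e)g^r\in\Sigma^2\ \text{for some } r\ge0\text{ with } m(e+r)\le k\},\tag{2}$$

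$$L_k(q):=\sup\{\lambda\mid q-\lambda\in\Sigma^2_{2k}+(1-g)\mathbb R[X]\}.\tag{3}$$

Reduction modulo $1-g$ gives $P_k(q)\le L_k(q)\le q_{\min}$. We also consider the sets of forms, of any even degree, whose nonnegativity each method certifies at some order:

$$\mathcal P(g):=\{q\mid g^rq\in\Sigma^2\text{ for some }r\}\ \subseteq\ \mathcal L(g):=\{q\mid q\in\Sigma^2+(1-g)\mathbb R[X]\}.$$

Both hierarchies converge, by the following results.

**Theorem 1.**

(i) **(Schmüdgen [17])** *A polynomial that is positive on $S_g$ lies in $\Sigma^2+(1-g)\mathbb R[X]$.*

(ii) **(Scheiderer [15])** *If $q$ is a positive definite form, then $g^rq\in\Sigma^2$ for all large $r$. If $n\le3$, it suffices that $q$ be nonnegative.*

On the Euclidean sphere, and hence on any centered ellipsoid, the choice of method is immaterial.

**Theorem 2 (de Klerk, Laurent and Parrilo [4]).** *If $m=1$, then $P_k(q)=L_k(q)$ for all $q$ and $k$, and $\mathcal P(g)=\mathcal L(g)$.*

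We ask which other forms $g$ have this property. We have not found the question in the literature, but three lines of work are close to it.

The first concerns convergence rates. Fang and Fawzi [6] proved the rate $O(k^{-2})$ on the sphere. Blomenhofer et al. [2] have announced the rate $O(k^{-4})$, optimal in the worst case, for a class of constraints that includes $g=1$. Such estimates do not compare (2) with (3) on a given form.

The second concerns the description of the feasible set. Nie [10] studied how finite convergence depends on the polynomials defining a fixed set. Here the set itself varies, while the statement $q\ge0$ to be certified does not.

The third concerns the limits of multipliers. Reznick [13] showed that no finite set of multipliers works for all nonnegative forms of a given degree and number of variables, outside Hilbert's cases. A single form may have *bad points*, at which every multiplier vanishes (see Delzell [5]). The classical bad points are visible in formal power series, so they obstruct (2) and (3) alike. Benoist [1] constructed bad points that are invisible in power series, using ideals whose square and symbolic square differ. Our Lemma 2 is a variant of his obstruction for a non-reduced ideal.

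Our main result is a converse to Theorem 2.

**Theorem 3.** *Let $g$ be a primitive positive definite form of degree $2m\ge4$.*

(i) *If $n\ge4$, there is a form $q\in\mathcal L(g)$ of degree $8m^2$ such that $hq\notin\Sigma^2$ for every positive definite form $h$. It satisfies $P_k(q)<L_k(q)=q_{\min}=0$ for all large $k$.*

(ii) *If $n=3$, then for every large $k$ there is a form $q$ of degree $8m^2$ with $P_k(q)<0\le L_k(q)$.*

*If $g$ is even, the forms $q$ can be chosen even.*

Nonnegative binary forms are sums of squares, so Theorems 1–3 give a complete classification.

**Corollary 1.** *Let $g$ be primitive and positive definite. Then $P_k(q)=L_k(q)$ for all $q$ and $k$ if and only if $n=2$ or $g$ is quadratic. Moreover, $\mathcal P(g)=\mathcal L(g)$ if and only if $n\le3$ or $g$ is quadratic.*

Theorem 3 is proved in Section 2. In Section 3 we compare different level sets.

**Theorem 4.** *Let $n\ge4$, and let $g,h$ be primitive positive definite forms with $\deg g=2m$.*

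(i) *$\mathcal P(g)\subseteq\mathcal L(h)$ if and only if $g$ divides a power of $h$.*

(ii) *$\mathcal L(g)\subseteq\mathcal L(h)$ if and only if $gu^m$ is a power of $h$ for some positive definite form $u$ (possibly constant).*

For example, when $n\ge4$ the $\ell_p$-spheres, $p=2,4,6,\dots$, are pairwise incomparable: of any two, each certifies a form that the other does not certify at any order.

Section 4 shows how much of Theorem 2 survives. Let $q_{\max}$ be the maximum of $q$ on $S_g$.

**Theorem 5.** *Let $g$ be primitive and positive definite of degree $2m$.*

(i) *There are $C\ge1$ and $\theta\in(0,1)$, depending only on $g$, such that whenever $L_k(q)$ is finite,*
$$P_K(q)\ge L_k(q)-\theta^K\big(q_{\max}-L_k(q)\big)\qquad\text{for all }K\ge Ck.$$

(ii) *If $n\ge4$ and $m\ge2$, the exponential error term is necessary: there are a form $q$ of degree $8m$ and $\theta'>0$ such that $L_k(q)=q_{\min}=0$ and $P_k(q)\le-(\theta')^k$ for all large $k$.*

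In particular, every polynomial convergence rate for (3), such as that of [2], also holds for (2).

### 1.2 Notation

We write $\Sigma^2$ for the sums of squares in $\mathbb R[X]=\mathbb R[x_1,\dots,x_n]$, and $\Sigma^2_{2k}$ for those of degree at most $2k$. A polynomial is *even* if it is a polynomial in $x_1^2,\dots,x_n^2$. An ideal $I$ is *real* if $\sum_i f_i^2\in I$ implies that all $f_i\in I$.

Put
$$V_g:=\{x\in\mathbb C^n\mid g(x)=1\},\qquad B_g:=\mathbb R[X]/(1-g),\qquad \zeta:=e^{\pi i/m}.$$

Over a field containing $\mathbb C$, the polynomial $z^j-v$ is irreducible unless $v$ is a $p$-th power for a prime $p\mid j$ (Capelli's theorem). Since $g$ is primitive, $V_g$ is therefore irreducible. It is smooth by Euler's identity. Thus $S_g$ is Zariski dense in $V_g$, and $B_g$ is the domain of polynomial functions on $S_g$.

The map $x\mapsto\zeta x$ preserves $V_g$. Consequently, an identity in $B_g$ splits into $2m$ identities, one for each class of degrees modulo $2m$.

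We use **Bertini's theorem** [7, Théorème 6.3] in the following form. Let $Z$ be a smooth irreducible affine variety defined over $\mathbb R$. Let $E$ be a finite-dimensional space spanned by real regular functions on $Z$. Assume that its base locus (the set of common zeros) is finite and has no real point, and that the associated map to projective space has an image of dimension at least two. Then:

- the zero scheme of a generic $c\in E$ is reduced, irreducible, and smooth outside the base locus;
- two generic members of $E$ have a common zero at which their differentials are independent.

Generic real members are dense among all real members. If such a $c$ has a real zero, then its real zeros are Zariski dense in its zero set, and $(c)$ is a real prime ideal [3, Sections 3.3 and 4.1]. This way of producing real divisors follows [15].

## 2 In Three or More Variables, the Bounds Coincide Only on Ellipsoids

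All our examples have the shape

$$q=a^2b^2+2Tbw+T^2.\tag{4}$$

We first give a sufficient condition and a necessary condition for such an element to be a sum of squares.

**Lemma 1.** *In any commutative ring, let $w=w_1+w_2$. If $T$, $bw_2$ and $a^2-w_1^2$ are sums of squares, then so is (4).*

*Proof.* We have $q=(T+bw_1)^2+2T\,bw_2+b^2(a^2-w_1^2)$. ∎

**Lemma 2.** *Let $R$ and $R/(t)$ be domains, with $t\ne0$. Suppose that $a,b\in R$ generate distinct nonzero real prime ideals of $R/(t)$, and let $N\ge1$. If some element of $t^{2N}bw+(ab,t^{4N})$ is a sum of squares in $R$, then $w\in(a,b,t)$.*

*Proof.* Let $c\in\{a,b\}$. Then $t$ can be cancelled modulo $c$: if $tx=cy$, then $y\in(t)$, and so $x\in(c)$. Also $b\notin(a,t)$, because distinct nonzero principal prime ideals of a domain are incomparable.

We claim that, for all $M\ge0$,

$$\sum_i f_i^2\in(c,t^{2M})\Longrightarrow f_i\in(c,t^M),\qquad\quad bf\in(a,t^M)\Longrightarrow f\in(a,t^M).\tag{5}$$

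We use induction on $M$. For the first implication, write $f_i\equiv t^{M-1}d_i \pmod c$. Cancellation gives $\sum_i d_i^2\in(c,t)$, so $d_i\in(c,t)$. For the second, write $f\equiv t^{M-1}d\pmod a$. Then $bd\in(a,t)$, so $d\in(a,t)$.

Now let $\sum_i f_i^2\in t^{2N}bw+(ab,t^{4N})$. By (5), $f_i=be_i+t^{2N}d_i$ for some $e_i,d_i\in R$, and $f_i\in(a,t^N)$. By (5) again, $e_i\equiv t^Ne_i'\pmod a$ for some $e'_i$. Reduce the sum of squares modulo $a$, cancel $t^{2N}$, and then reduce modulo $t$. This gives
$$b^2\sum_i (e_i')^2\equiv bw \pmod{(a,t)}.$$
Since $(a,t)$ is prime, we may cancel $b$. ∎

The two lemmas already settle the $\ell_4$-sphere in four variables.

**Example 1.** Let $g=x_1^4+x_2^4+x_3^4+x_4^4$, $\alpha=2x_2^2+x_1^2$ and $\beta=2x_2^2-x_1^2$. Put

$$a=g-\alpha^2=x_3^4+x_4^4-3x_2^4-4x_1^2x_2^2,\qquad b=g-\beta^2=x_3^4+x_4^4-3x_2^4+4x_1^2x_2^2,$$
$$q=a^2b^2+4x_1^4x_4^8\,b+x_4^{16}.$$

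Take $T=x_4^8$, $w_1=x_1^2(\alpha-1)$ and $w_2=x_1^2(1-\beta)$. In $B_g$ we have

$$bw_2=x_1^2(1-\beta)^2\Big(2x_2^2+\tfrac12\big((1-x_1^2)^2+x_2^4+x_3^4+x_4^4\big)\Big),$$
$$a^2-w_1^2=(1-\alpha)^2(1+2x_2^2)(1+2x_1^2+2x_2^2).$$

Hence $q\in\mathcal L(g)$ by Lemma 1.

Modulo $x_4$, the forms $a$ and $b$ are indefinite, and they are irreducible by Eisenstein's criterion in $x_3$. So they generate distinct real prime ideals [3, Theorem 4.5.1]. If $hq\in\Sigma^2$, Lemma 2 gives $hx_1^4\in(a,b,x_4)$, and thus $h(1,0,0,0)=0$.

In the example, $b$ is irreducible but splits in $B_g$ as $(1-\beta)(1+\beta)$, and the second factor is a sum of squares. For general $g$ we obtain such a form $b$ as a norm for the action $x\mapsto\zeta x$. Norm forms were used by Scheiderer [16] for a different descent problem, from $\mathbb R$ to $\mathbb Q$.

*Proof of Theorem 3.*

**Step 1: two divisors.** If $n\ge4$, let $t$ be a generic indefinite diagonal quadratic form and put $V:=V_g\cap\{t=0\}$. If $n=3$, put $V:=V_g$. In both cases $V$ is smooth and irreducible, has dimension at least two, and is stable under $\zeta$. Let $S$ be a connected component of $V(\mathbb R)$.

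Choose a generic positive definite diagonal quadratic form $\alpha$ such that $a_0:=1-\alpha$ changes sign on $S$. This is possible by rescaling a form that is not constant on $S$. Bertini's theorem, applied to the span of $1,x_1^2,\dots,x_n^2$, shows that $a_0$ defines a smooth irreducible divisor on $V$. Fix $\xi\in S$ with $\alpha(\xi)=1$.

Let $\ell_1,\dots,\ell_{n-1}$ be a basis of the diagonal quadratic forms vanishing at $\xi$. Put

$$\phi(y):=1+y+\dots+y^{m-1},\qquad s:=\sum_{i,j}s_{ij}\ell_i\ell_j,\qquad b_0:=\phi(\alpha)^2-\alpha s.$$

We have $b_0(\xi)=m^2$. We take the matrix $(s_{ij})$ generic, positive definite, and so large that $b_0$ changes sign on $S$.

Bertini's theorem applies to the span of $\phi(\alpha)^2$ and the $\alpha\ell_i\ell_j$. Indeed, the $\ell_i$ have finitely many common zeros on $V$, so the base locus is finite. It has no real point because $\phi(\alpha)\ge1$ on $\mathbb R^n$. Finally, $\xi$ is isolated in its fibre, so the image has dimension $\dim V$. Thus $b_0$ defines a reduced irreducible divisor on $V$ whose real points are Zariski dense.

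**Step 2: their norms.** Put $a:=g-\alpha^m$ and

$$b':=\prod_{j=1}^{m-1}b_0(\zeta^jx)=\prod_{\omega^m=1,\ \omega\ne1}\big(\phi(\omega\alpha)^2-\omega^3\alpha s\big).$$

A pair of conjugate factors gives a sum of two squares. The factor for $\omega=-1$, if present, is $\phi(-\alpha)^2+\alpha s$. Hence $b'\in\Sigma^2$. Every factor vanishes at $\xi$.

The polynomial $b_0b'$ is invariant under $\zeta$, so the degrees of its terms are divisible by $2m$. They are at most $m(4m-2)$. Multiplying the terms by powers of $g$ gives a form $b$ of degree $4m^2-2m$ such that

$$a=a_0\,\phi(\alpha),\qquad b=b_0b'\qquad\text{in }B_g.\tag{6}$$

Let $\bar R$ be the real coordinate ring of the cone $Z:=\mathbb C^*V$. That is, $\bar R=\mathbb R[X][1/g]/(t)$ if $n\ge4$, and $\bar R=\mathbb R[X][1/g]$ if $n=3$. We claim that $a$ and $b$ generate distinct nonzero real prime ideals of $\bar R$.

Let $D\subset V$ be the divisor of $a_0$, respectively $b_0$. The divisor of $a$, respectively $b$, on $V$ is $\sum_{j=0}^{m-1}\zeta^jD$. These $m$ translates are distinct. For $a_0$ they are disjoint. For $b_0$, we have $\xi\notin D$ while $\zeta^j\xi\in D$ for $0<j<m$. So the sum is reduced.

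The map $\mathbb C^*\times V\to Z$ is étale and surjective. Hence the zero scheme of $a$, respectively $b$, on $Z$ is reduced. It equals $\mathbb C^*D$, which is irreducible and has dense real points. So both ideals are real and prime. They are distinct because, on $V$, the form $a$ vanishes to order one at $\xi$, whereas $b'$ vanishes there to order at least two.

**Step 3: the certificate on $S_g$.** Define $q$ by (4), with

$$w:=\varepsilon\,\alpha^{m-2}(m^2\alpha^2-s),\qquad T:=\begin{cases}t^{2m^2}&\text{if }n\ge4,\\ \tau^2g^{2m}&\text{if }n=3,\end{cases}$$

where $\varepsilon,\tau>0$. Then $q$ is a form of degree $8m^2$, and it is even if $g$ is.

Put $w_2:=\varepsilon b_0$ and $w_1:=w-w_2$. As a polynomial in $\alpha$ and $s$, the element $w_1$ vanishes for $\alpha=1$. So $w_1=\varepsilon a_0\psi$ for a polynomial $\psi$ independent of $\varepsilon$. By (6),

$$bw_2=\varepsilon b_0^2b',\qquad a^2-w_1^2=a_0^2\big(\phi(\alpha)^2-\varepsilon^2\psi^2\big)\qquad\text{in }B_g.$$

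Fix $\varepsilon$ so small that the last factor is positive on $S_g$. Theorem 1(i) and Lemma 1 give
$$q\in\Sigma^2_{2k_0}+(1-g)\mathbb R[X],$$
with $k_0$ independent of $\tau$. Thus $L_k(q)\ge0$ for all large $k$, uniformly in $\tau$.

**Step 4: the absence of multipliers.** Let $h$ be a positive definite form. Note that $a(\xi)=b(\xi)=0$ and $(hw)(\xi)\ne0$.

Let $n\ge4$, and suppose that $hq\in\Sigma^2$. Lemma 2, with $R=\mathbb R[X][1/g]$, gives $hw\in(a,b,t)$. Evaluation at $\xi$ gives a contradiction.

Let $n=3$, and suppose that $hq\in\Sigma^2$ for arbitrarily small $\tau>0$. Consider the tuples $(\tau,f_1,\dots,f_p)$ with $0<\tau\le1$ and $hq=\sum_i f_i^2$. Here the $f_i$ are forms of a fixed degree, and $p$ is the dimension of the space of such forms. These tuples form a bounded semialgebraic set whose closure meets $\{\tau=0\}$.

The Nash curve selection lemma [3, Proposition 8.1.13] gives a solution with coefficients in $\mathbb R[[t]]$, where $t$ is a new variable and $\tau$ is $t^N$ times a unit, for some $N\ge1$. Lemma 2, with $R=\mathbb R[[t]][X][1/g]$, gives the same contradiction. Hence $hq\notin\Sigma^2$ for all sufficiently small $\tau>0$.

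It remains to translate this into bounds. By Theorem 1(ii), there is an even $r_0$ with $g^r\in\Sigma^2$ for all $r\ge r_0$. The cones of sums of squares of fixed degree are closed, so a finite supremum in (2) is attained. Therefore $P_k(q)\ge0$ implies $g^{r+r_0}q\in\Sigma^2$ for some $r\le k$.

For $n\ge4$ this never happens, and $q(\xi)=0$ gives $q_{\min}=0$. For $n=3$ and fixed $k$, it does not happen when $\tau$ is small. ∎

**Remark 1.** Brumfiel asked whether a nonnegative polynomial with a bad point at the origin can be a sum of squares of power series there. Benoist [1, Theorem 0.3] showed that this happens in three variables, by a proof that does not give an explicit polynomial. Lemma 2 gives one:

$$F=x^2b^2+t^2b+t^4,\qquad b=x^2+y^2-x^3.$$

It is nonnegative, since $b<0$ forces $x>1$. It is a sum of squares in $\mathbb R[[x,y,t]]$, since $b=x^2(1-x)+y^2$ is. By Lemma 2 with $a=x$, if $hF\in\Sigma^2$ then $h(0)=0$.

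## 3 Comparing Two Level Sets

We use a second instance of (4).

**Lemma 3.** *Let $\alpha,\beta$ be positive definite quadratic forms and let $t$ be a linear form. Put*

$$a=g-\alpha^m,\qquad b=g-\beta^m,\qquad w=\alpha^{m-1}(\alpha-\beta),\qquad T=t^2\alpha^{2m-1}.\tag{7}$$

*Then the form (4), of degree $8m$, belongs to $\mathcal L(g)$.*

*Proof.* Take $w_1=\alpha^{m-1}(\alpha-1)$ and $w_2=\alpha^{m-1}(1-\beta)$. With $\phi$ as before, we have in $B_g$

$$bw_2=\alpha^{m-1}(1-\beta)^2\phi(\beta),\qquad a^2-w_1^2=(1-\alpha)^2\big(\phi(\alpha)^2-\alpha^{2m-2}\big).$$

The last factors are polynomials in $\beta$ and in $\alpha$ with nonnegative coefficients. So Lemma 1 applies. ∎

*Proof of Theorem 4.*

**Sufficiency.** Suppose that $gu$ is a power of $h$ and $g^rq\in\Sigma^2$. Then $q=u^rg^rq$ in $B_h$, and $u$ is a sum of squares in $B_h$ by Theorem 1(i). So $q\in\mathcal L(h)$.

Next suppose that $gu^m$ is a power of $h$, and that $q=\sum_i f_i^2$ on $S_g$, with $\deg q=2d$. For $x\in S_h$, the points $\pm\sqrt{u(x)}\,x$ lie on $S_g$. Write $f_i(\pm\sqrt u\,x)=f_i'\pm\sqrt u\,f_i''$ with polynomials $f_i',f_i''$. Averaging over the sign, as in [4], gives
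$$u^dq=\sum_i (f_i')^2+u\sum_i (f_i'')^2\qquad\text{on }S_h.$$
Both $u$ and $1/u=gu^{m-1}$ are sums of squares in $B_h$. So $q\in\mathcal L(h)$.

For necessity, let $t$ be a generic linear form. Put $V:=V_h\cap\{t=0\}$ and $S:=V(\mathbb R)$. Then $V$ is smooth and irreducible of dimension $n-2\ge2$, the ring $B_h/(t)$ is a domain, and $S$ is connected. We apply Lemma 2 with $R=B_h$.

**Necessity in (i).** Suppose that $g$ divides no power of $h$. By the Nullstellensatz, $V_h\cap\{g=0\}$ is nonempty. Its image in projective space has dimension $n-2\ge2$. Hence $t$ and a generic form $a$ of degree $2m$ have a common zero $\xi$ on it.

Choose $a$ so that both $a$ and $b:=a+g$ change sign on $S$. By Bertini's theorem, they generate real prime ideals of $B_h/(t)$. These are distinct, since their real zero sets are disjoint.

Pick $i$ with $\xi_i\ne0$. Define $q$ by (4) with $T=t^2x_i^{4m-2}$ and $w=\varepsilon x_i^{2m}$, where $\varepsilon>0$ is so small that $g^2-w^2$ is positive definite. In $\mathbb R[X][1/g]$, take $w_1=-aw/g$ and $w_2=bw/g$. Then

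$$bw_2=(b/g)^2\,wg,\qquad a^2-w_1^2=(a/g)^2(g^2-w^2).$$

By Theorem 1(ii), these are sums of squares in that ring. So $q\in\mathcal P(g)$ by Lemma 1.

If $q\in\mathcal L(h)$, Lemma 2 gives $x_i^{6m-2}\in(a,b,t)$ in $B_h$. This fails at $\xi$.

**Necessity in (ii).** Suppose that $\mathcal L(g)\subseteq\mathcal L(h)$. By (i), $g$ is a unit of $B_h$. Let $\rho:=g^{1/m}$, a positive function on $S_h$. The integers $i$ with $\rho^i\in B_h$ form a monoid containing $\pm m$, hence a group $j\mathbb Z$ with $j\ge1$ and $j\mid m$. Put $v:=\rho^j$, a unit of $B_h$.

*Suppose first that $j=1$.* Then $u_0:=1/v$ satisfies $gu_0^m=1$ on $V_h$. Let $\kappa$ be a primitive root of unity of order $\deg h$. The function $u_0(\kappa x)/u_0(x)$ has constant $m$-th power, so it is constant on $V_h$. Thus $u_0$ involves only one class of degrees modulo $\deg h$, and it agrees on $V_h$ with a real form $u$.

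This form is positive definite. Since $gu^m=1$ on $V_h$, the degree of $gu^m$ is a multiple of $\deg h$. By homogeneity, $gu^m$ is a power of $h$, as required.

*It remains to exclude $j>1$.* Suppose that $v=f^p$ for a prime $p\mid j$ and some $f\in\mathbb C(V_h)$. Then $f$ is regular, since $V_h$ is smooth. On the connected set $S_h$ it is a constant multiple of $\rho^{j/p}$, which contradicts the definition of $j$. By Capelli's theorem, the étale cover $z^j=v$ of $V_h$ is therefore irreducible. As $t$ is generic,
$$W:=\{(x,z)\in V\times\mathbb C\mid z^j=v(x)\}$$
is smooth and irreducible too.

Choose generic positive definite quadratic forms $\alpha,\beta$ such that $\alpha<\beta$ on $S$ and both $\rho-\alpha$ and $\rho-\beta$ change sign on $S$. Put
$$a_1:=v-\alpha^j,\qquad b_1:=v-\beta^j.$$
Their zero schemes on $V$ are isomorphic to those of $z-\alpha$ and $z-\beta$ on $W$. Apply Bertini's theorem on $W$ to the span of $z$ and the quadratic forms. It shows that $a_1$ and $b_1$ generate real prime ideals of $B_h/(t)$, which are distinct because $\alpha<\beta$. It also gives a point $(\xi,z)\in W$ with
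$$\alpha(\xi)=z,\qquad\beta(\xi)=e^{2\pi i/j}z.$$

Let $q$ be the form of Lemma 3, so that $q\in\mathcal L(g)\subseteq\mathcal L(h)$. In $B_h$ we have $g=v^{m/j}$. Hence $a_1$ divides $a$, and $b=b_1b_2$ with $b_2(\xi)=(m/j)\,v(\xi)^{m/j-1}\ne0$. Lemma 2, applied to $a_1$ and $b_1$, gives
$$\alpha^{3m-2}(\alpha-\beta)\,b_2\in(a_1,b_1,t).$$
The three generators vanish at $\xi$, but the left-hand side does not. This contradiction completes the proof. ∎

## 4 A Positive Result

The proof of Theorem 2 in [4] makes a certificate homogeneous by inserting powers of $\|x\|$, which equals $1$ on the sphere. On $S_g$ we insert powers of $\|x\|U(x)$ instead, where the polynomial $U$ approximates $1/\|x\|$.

Below, $C$ denotes constants that may change from line to line. They depend only on $g$ in the proof of (i), and on the fixed example in the proof of (ii). We use three standard estimates. By taking linear combinations, each also holds for vectors of functions with the Hermitian norm.

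**(A)** The sum of the absolute values of the coefficients of a form $f$ of degree at most $k$ is at most $C^k\max_{S_g}|f|$.

**(B)** (Sadullaev [14].) For each compact $H\subset V_g$, every polynomial $f$ of degree at most $k$ satisfies $\max_H|f|\le C^k\max_{S_g}|f|$.

**(C)** (Two-constants theorem; see [8].) Let $D$ be a smooth irreducible affine variety with $D(\mathbb R)$ compact and nonempty, and let $H\subset D$ be compact. There are a compact $H'\subset D$ and $\gamma\in(0,1)$ such that every holomorphic function $f$ on $D$ satisfies
$$\max_H|f|\le\Big(\max_{D(\mathbb R)}|f|\Big)^{\gamma}\Big(\max_{H'}|f|\Big)^{1-\gamma}.$$

Estimates (B) and (C) apply because the real locus is a totally real submanifold of maximal dimension, and so is not pluripolar.

*Proof of Theorem 5(i).* Let $A_N$ be the space of functions on $S_g$ given by forms of degree $2mN$. Let $\Sigma(A_N)$ be the set of sums of squares of its elements. Both increase with $N$. Put
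$$|F|_N:=\inf\{\delta\mid\delta\pm F\in\Sigma(A_N)\}.$$
This is subadditive in $F$ and nonincreasing in $N$. It satisfies $|FG|_{N+N'}\le|F|_N|G|_{N'}$, because
$$2(\delta\delta'\pm FG)=(\delta+F)(\delta'\pm G)+(\delta-F)(\delta'\mp G).$$

Let $\nu$ be a positive multiple of $\|x\|^2$ with $\nu\le1$ on $S_g$. Put $z:=1-\nu^m\in A_1$, so that $0\le z<1$. By Theorem 1(ii), there are $N_0$ and $\eta\in(0,1)$ such that $|z|_{N_0}\le\eta$ and $|\cdot|_{N_0}$ is finite on the monomials of degree $2m$. With (A), this gives

$$|F|_{NN_0}\le C^N\max_{S_g}|F|\qquad\text{for }F\in A_N.\tag{8}$$

Suppose that $q-\lambda=\sum_i f_i^2$ in $B_g$ with $\deg f_i\le k$, and put $M:=q_{\max}-\lambda$. After averaging over $x\mapsto-x$, we may assume that the degrees of the terms of each $f_i$ have a single parity. For $0\le j<2m$, let $f_{ij}$ collect the terms of $f_i$ of degree congruent to $-j$ modulo $2m$. Put
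$$G_l:=\sum_i\sum_{j+j'=l}f_{ij}f_{ij'}.$$
Then $G_l=0$ for odd $l$.

Each $f_{ij}$ is a fixed linear combination of the polynomials $f_i(\zeta^rx)$. So (B), with $H=\bigcup_r\zeta^rS_g$, gives $|G_l|\le C^kM$ on $S_g$. Splitting the certificate by degrees modulo $2m$ gives, on $S_g$,

$$G_0+G_{2m}=q-\lambda,\qquad G_l+G_{l+2m}=0\quad(0<l<2m).\tag{9}$$

Let $U$ be the Taylor polynomial of degree $s$ of $(1-z)^{-1/(2m)}$, and put $E:=\nu^{1/2}U$. By (9),

$$\sum_i\Big(\sum_jf_{ij}E^j\Big)^2=q-\lambda+(E^{2m}-1)\sum_{l=0}^{2m-1}G_{l+2m}\,\nu^{l/2}U^l.\tag{10}$$

The left-hand side lies in $\Sigma(A_N)$ for some $N\le C(k+s)$. Indeed, if $f_i$ has even parity, the inner sum lies in $A_N$. If $f_i$ has odd parity, the square of the inner sum is a positive multiple of
$$\sum_{r=1}^n\Big(\sum_jx_rf_{ij}\,\nu^{(j-1)/2}U^j\Big)^2,$$
and each expression in parentheses lies in $A_N$.

We now estimate the last term of (10). As a polynomial in $z$, the power $U^{2m}$ has coefficients in $[0,1]$, equal to $1$ up to degree $s$. So $E^{2m}-1=(1-z)U^{2m}-1$ involves only powers $z^r$ with $r>s$, with coefficients in $[-1,1]$. For a suitable $N\le C(k+s)$ we obtain, using (8) for the third bound,

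$$|E^{2m}-1|_N\le\frac{\eta^{s+1}}{1-\eta},\qquad|U|_N\le\frac1{1-\eta},\qquad|G_{l+2m}\nu^{l/2}|_N\le C^kM.$$

By (10) and submultiplicativity, $q-\lambda+\delta\in\Sigma(A_N)$ for some $N\le C(k+s)$ and every $\delta>C^k\eta^sM$. By homogeneity, this says that
$$\big(q-(\lambda-\delta)g^e\big)g^{2N-e}\in\Sigma^2.$$

Hence there is a constant $C_1$ such that $P_K(q)\ge\lambda-C_1^k\eta^sM$ whenever $K\ge C_1(k+s)$. Take $s=\lfloor K/(2C_1)\rfloor$ and $\theta=\eta^{1/(4C_1)}$. If $K/k$ is large enough, then $K\ge C_1(k+s)$ and $C_1^k\eta^s\le\theta^K$. Letting $\lambda$ tend to $L_k(q)$ finishes the proof. ∎

*Proof of Theorem 5(ii).* Let $t$ be a generic linear form and put $V:=V_g\cap\{t=0\}$. Choose generic positive definite quadratic forms $\alpha,\beta$ such that $\alpha-1$ and $\beta-1$ change sign on $V(\mathbb R)$. By Bertini's theorem,
$$D_\alpha:=V\cap\{\alpha=1\}\qquad\text{and}\qquad D_\beta:=V\cap\{\beta=1\}$$
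are smooth and irreducible. They have real points. Moreover, there is $\xi\in V$ with $\alpha(\xi)=1$ and $\beta(\xi)=\zeta^2$, at which $dt,d\alpha,d\beta$ are independent on $V_g$. Thus $\xi\in D_\alpha$ and $\zeta^{-1}\xi\in D_\beta$.

Let $q$ be the form of Lemma 3. It vanishes on $D_\alpha$, so $L_k(q)=q_{\min}=0$ for large $k$. The functions $t,a,b$ vanish at $\xi$ and are part of a system of local coordinates on $V_g$. In these coordinates,

$$\partial_t^2\partial_b\,q(\xi)=4(1-\zeta^2)\ne0.\tag{11}$$

Let $0<\delta\le1$. Suppose that $(q-\lambda g^4)g^r=\sum_i f_i^2$, where $-\delta\le\lambda\le0$ and the $f_i$ are forms of a common degree at most $k$. It suffices to show that $\delta\ge C^{-k}$.

Put $f:=(f_i)$. By (A), $f$ and its derivatives of order at most three are bounded by $C^k$ on any fixed compact subset of $\mathbb C^n$. On $D_\alpha(\mathbb R)$ and $D_\beta(\mathbb R)$ we have $|f|\le\delta^{1/2}$. On $S_g\cap\{\beta=1\}$ we have $|f|^2\le Ct^4+\delta$.

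Let $Y$ be a real polynomial vector field with $Yg=Y\beta=0$. Follow its flow from a point of $D_\beta(\mathbb R)$ for time $\delta^{1/4}$. At both ends $|f|\le C\delta^{1/2}$. Taylor's formula therefore gives
$$|Yf|\le C^k\delta^{1/4}\qquad\text{on }D_\beta(\mathbb R).$$
Finitely many such fields span the tangent space of $V_g\cap\{\beta=1\}$ at $\zeta^{-1}\xi$. For instance, one may take the $3\times3$ minors of the matrix with rows $\nabla g$, $\nabla\beta$, $\nabla$.

Apply (C) on $D_\beta$ to $f$ and to these $Yf$, and use the homogeneity of $f$ to pass from $\zeta^{-1}\xi$ to $\xi$. For a fixed $\gamma>0$, this bounds $f(\xi)$, and the restriction of $df(\xi)$ to $\ker d\beta\subset T_\xi V_g$, by $C^k\delta^\gamma$.

Next apply (C) on $D_\alpha$, followed by Cauchy's estimate. After decreasing $\gamma$, this gives the same bound for $df(\xi)$ on $T_\xi D_\alpha$. The two subspaces span $T_\xi V_g$. Hence $f$ and all its first derivatives along $V_g$ are at most $C^k\delta^\gamma$ at $\xi$.

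Every term in the Leibniz expansion of $\partial_t^2\partial_b\sum_i f_i^2$ contains a derivative of $f$ of order at most one. Since $\sum_i f_i^2=q-\lambda$ on $V_g$, equation (11) gives $1\le C^k\delta^\gamma$, as required. ∎

## 5 Conclusion

The paper [4] also proves an equivalence of *linear* bounds, in which sums of squares are replaced by even polynomials with nonnegative coefficients. That part extends to every even positive definite $g$ with nonnegative coefficients. Given a certificate modulo $1-g$, one keeps the terms whose degree is divisible by $2m$ and makes them homogeneous with powers of $g$.

Keeping these terms amounts to averaging over $x\mapsto\zeta x$. This always preserves nonnegativity of coefficients, but it is an average of real substitutions only when $m=1$. Theorem 3 shows that, for the semidefinite bounds and $n\ge3$, no other argument can replace it.

For computation, the choice between (2) and (3) does not affect polynomial convergence rates. When $n\ge4$, however, both that choice and the choice of $g$ can decide whether an exact certificate exists.

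We leave two questions open. Can the factor $C$ in Theorem 5(i) be taken arbitrarily close to $1$ for large $k$? Can the two hierarchies differ on an $\ell_p$-sphere for a form of degree $p$, the case that arises for tensor eigenvalues?
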